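# WHICH TRAINING ORDERS CAN BEAT MIXING ON QUADRATIC LOSSES? A GOLDEN–THOMPSON INEQUALITY FOR MONOTONE SCHEDULES AND ITS EXACT LIMITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can a gradual shift from one data mixture to another outperform the best fixed mixture? We study gradient flow on quadratic sources with a shared optimum. When initial error and evaluation are isotropic, the answer is no, for every dimension, budget, and monotone pacing function. The reason is a Golden–Thompson inequality for arbitrarily many factors along a monotone path, valid in every unitarily invariant norm. We then classify the finite sequences of mixtures that cannot beat static mixing under isotropy, whatever the sources and phase lengths. They are exactly the monotone sequences along a segment and the pattern ABA. Every other order can win by an arbitrarily large loss ratio. Already for two sources in dimension three, one reversal can save an arbitrarily large factor of work at small target losses. For common-diagonal sources whose initial error and evaluation favor fast directions, the inequality extends a known two-dimensional no-benefit boundary to monotone schedules in all dimensions. A multiplicative version covers gradient descent and noiseless stochastic gradient descent (SGD) with bounded batch Hessians.

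## 1 INTRODUCTION

Many curricula move in one direction. They start from easy, general, or plentiful data and shift weight toward a final mixture, by a switch, a ramp, or a staircase. The designer then tunes the pace. It would be useful to know beforehand whether any pace can outperform simply mixing the data.

Anonymous (2027) posed this comparison in its demanding form, against the best static mixture at the same budget. That work solves it for two mirror sources in the plane, where order helps exactly when the initial error is concentrated enough in a known direction. This suggests a general principle: a schedule with no directional information about the error cannot help. For general sources, that work proves the principle only for two phases, where it is the Golden–Thompson inequality. The inequality is false for three arbitrary factors.

We determine how far the principle extends. Our main result is that Golden–Thompson holds for any number of factors if the mixture moves one way along a segment. Its simplest new case reads

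$$\|e^{X}e^{aX+bY}e^{Y}\|\ \ge\ \|e^{(1+a)X+(1+b)Y}\|\qquad(a,b\ge0)$$

for Hermitian $X,Y$ and every unitarily invariant norm. The sources need not commute, be symmetric images of each other, or have small norm. Under isotropic initial error and evaluation, every monotone curriculum is therefore matched or beaten by its own average mixture.

The condition on the order is essentially necessary. If an order is useless for all sources and all phase lengths, then it is monotone or has the form ABA. Even ABAB can win. The failure can also be large. Two sources in dimension three admit a schedule with one reversal whose work to reach a small loss is an arbitrarily small fraction of that of any monotone schedule. This schedule uses no information about the initial error.

Two further results connect the inequality to training. For aligned common-diagonal problems, it gives an explicit budget after which no monotone schedule helps, in any dimension. This budget is sharp over that class. For finite steps, it bounds the loss ratio, so the guarantee remains informative when both losses are tiny.

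## 2 RELATED WORK

**Curricula and static comparators.** Bengio et al. (2009) define curricula through increasing example weights. Mori et al. (2025) obtain replay protocols from necessary optimality conditions in teacher–student models, and Sweeney (2026) predicts local order effects from Lie brackets. Shin and Alvarez-Melis (2026) compare curricula empirically with exposure-matched static training. Wen et al. (2026) design data and learning-rate schedules jointly, whereas our optimizer is fixed. Our model and comparator come from Anonymous (2027). That paper covers all schedules for its planar family and two phases for general sources. We cover all monotone schedules for general sources.

**Products of exponentials.** The two-factor inequality is due to Golden (1965) and Thompson (1965). Lieb (1973) proved a three-matrix version involving resolvents. Sutter et al. (2017) and Hiai et al. (2017) treat any number of factors by averaging over products of $e^{(1+it)H_j}$. The inserted rotations are not training steps, so these bounds do not control the loss of a given schedule. Carlen and Lieb (2022) show that a natural monotone refinement of Golden–Thompson holds under a sign condition and fails without it. Drury (2009) classifies the words in two positive matrices that are dominated by the sorted word; see also Alaifari et al. (2020). That comparison is an upper bound, while ours is a lower bound by the exponential of the sum. To our knowledge, the inequality and classification below are new.

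**Classical tools.** The main input is the logarithmic form of Furuta's inequality (Furuta, 1987; Fujii et al., 1993). We pass from operator norms to singular values by exterior powers, as in Ando and Hiai (1994). Testing norm inequalities through positive definite functions is also standard (Bhatia and Parthasarathy, 2000). The geometric analogue of our theorem is the Cauchy–Schur arm lemma in nonpositive curvature; see Ghomi (2023) and its references. On the positive definite cone, that lemma compares the Riemannian quantity $\sum_i(\log\sigma_i)^2$, which does not control the loss $\sum_i\sigma_i^2$.

## 3 MODEL AND THE MONOTONE CLASS

**Dynamics and risk.** There are $K$ quadratic sources with a common minimizer and real $d\times d$ generators $G_i\succeq0$. A mixture $p$ in the probability simplex has generator $G(p)=\sum_ip_iG_i$. A schedule is a measurable path $p(t)$, $0\le t\le B$, fixed before the initial error is drawn. Its transition $\Phi=\Phi(B)$ and risk are

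$$\dot\Phi=-G(p(t))\Phi,\quad\Phi(0)=I,\qquad \mathcal R=\tfrac12\operatorname{tr}(Q\Phi S\Phi^\top).\tag{1}$$

Here $S$ is the second moment of the initial error and $Q$ is the evaluation matrix. The problem is *isotropic* if $S=Q=I$. Write $\mathcal R_{\rm stat}(B,p)$ for the risk of a constant mixture and $\mathcal R^*_{\rm stat}$ for its minimum over $p$. The *gain* of a schedule is $\mathcal R^*_{\rm stat}/\mathcal R$, and its *exposure* is $\bar p=B^{-1}\int_0^Bp(t)\,dt$.

**Monotone schedules.** A schedule is *monotone* if

$$p(t)=(1-u(t))p^{a}+u(t)p^{b}$$

for two mixtures $p^a,p^b$ and a nondecreasing $u:[0,B]\to[0,1]$. The class contains all static and two-phase schedules and all ramps between two mixtures. With two sources it contains every monotone pacing function. Its optimal risk is $\mathcal R^*_{\rm mon}$.

Singular values $\sigma_i$ are listed in decreasing order, and $\|\cdot\|$ is the operator norm unless stated otherwise. A Hermitian-valued function $H$ is *convex* if $H(\theta u+(1-\theta)v)\preceq\theta H(u)+(1-\theta)H(v)$ for $0\le\theta\le1$. Affine functions qualify.

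## 4 THE GLOBAL INEQUALITY AND THE NO-BENEFIT BOUNDARY

**Theorem 1 (Golden–Thompson along monotone paths).** *Let $H$ be a continuous convex function from $[0,1]$ to the $d\times d$ Hermitian matrices. Let $u:[0,B]\to[0,1]$ be nondecreasing with mean $\bar u$, and let $\dot\Phi=H(u(t))\Phi$, $\Phi(0)=I$. Then*

$$\boxed{\ \prod_{i=1}^k\sigma_i(\Phi(B))\ \ge\ \prod_{i=1}^k\sigma_i\big(e^{BH(\bar u)}\big),\qquad k=1,\dots,d.\ }\tag{2}$$

*In particular, for Hermitian $X,Y$, real $u_1\le\dots\le u_n$, positive $t_j$, and every unitarily invariant norm,*

$$\big\|e^{t_n(X+u_nY)}\cdots e^{t_1(X+u_1Y)}\big\|\ \ge\ \big\|e^{\sum_jt_j(X+u_jY)}\big\|.$$

**Why monotonicity replaces commutativity.** Shift $H$ so that $\lambda_{\max}(H(\bar u))=0$, and cut the schedule where it crosses its mean. Before the cut, each phase is closer to $\bar u$ than the previous one. Its generator is therefore dominated by a positive multiple of the previous generator. Furuta's inequality carries this domination through the product. The same argument runs backward from the end of training. The two resulting bounds point to opposite sides of $\bar u$, and their deviations from it cancel exactly. Appendix A gives the proof.

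**Corollary 2 (Monotone curricula need directional information).** *Consider a monotone schedule, with arbitrary sources, dimension, and budget.*

*(a) In an isotropic problem, $\mathcal R\ge\mathcal R_{\rm stat}(B,\bar p)$. Hence $\mathcal R^*_{\rm mon}=\mathcal R^*_{\rm stat}$. The same inequality holds for any whole number of repetitions of a monotone schedule followed by its time reverse.*

*(b) If $S,Q\succ0$ and $\kappa$ is the product of their condition numbers, the gain is at most $\kappa$. If also $\mu=\max_p\lambda_{\min}(G(p))>0$, some static mixture attains risk at most $\mathcal R$ with budget $B+\log(d\kappa)/(2\mu)$.*

Part (a) includes complete cycles of triangular or cosine mixing. Part (b) bounds the saved work independently of the target loss.

**An exact boundary in every dimension.** Fix $0<\gamma_1<\dots<\gamma_d$. A *common-diagonal family* is a set of sources that all have diagonal $\gamma$ and have a mixture $p_0$ with $G(p_0)=\operatorname{diag}(\gamma)$. Take

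$$S=\operatorname{diag}(s_i),\quad Q=\operatorname{diag}(q_i),\qquad 0<s_1\le\dots\le s_d,\quad0<q_1\le\dots\le q_d.$$

Thus faster directions carry at least as much initial error and evaluation weight. Put $y_i=q_is_ie^{-2B\gamma_i}$. Let $\log\hat y_i$ be the increments of the least concave majorant of $k\mapsto\sum_{i\le k}\log y_i$ on $\{0,\dots,d\}$.

**Theorem 3 (Boundary and gain ceiling).** *Every such problem satisfies*

$$\mathcal R^*_{\rm stat}=\tfrac12\sum_iy_i,\qquad\mathcal R^*_{\rm mon}\ge\tfrac12\sum_i\hat y_i.\tag{3}$$

*For given $\gamma,S,Q$ and $B>0$, with $d\ge2$, static mixing is optimal among monotone schedules for every common-diagonal family if and only if*

$$\boxed{\ B\ \ge\ \max_{i<d}\ \frac{\log\big(q_{i+1}s_{i+1}/(q_is_i)\big)}{2(\gamma_{i+1}-\gamma_i)}.\ }\tag{4}$$

Condition (4) says that $y_1\ge\dots\ge y_d$: after static training, slower directions hold at least as much loss as faster ones. For $d=2$ and $r=y_1/y_2<1$, the gain ceiling in (3) is $(1+r)/(2\sqrt r)$. These are the planar threshold and ceiling of Anonymous (2027). Necessity in (4) follows from that paper's two-phase construction. Sufficiency and the ceiling in higher dimension come from Theorem 1 (Appendix B).

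## 5 WHICH ORDERS ESCAPE THE INEQUALITY?

An *order* is a finite sequence of mixtures $(p_1,\dots,p_n)$ with $p_j\ne p_{j+1}$. Call it *inert* if its gain is at most one in every isotropic problem, for all dimensions, sources, and positive phase lengths.

**Theorem 4 (Classification of inert orders).** *For any number of sources, an order is inert if and only if it moves monotonically along a segment or has the form $(p,q,p)$. For every other order there are positive phase lengths at which the isotropic gain is unbounded as the sources and dimension vary.*

**Why every other order can win.** Such an order contains either $(p,q,p,q)$ or three distinct mixtures whose middle one is not between the other two. For each pattern we linearize around a schedule whose phases cancel exactly. Golden–Thompson would then force an explicit scalar function to be positive definite, and it is not. Adding diagonal blocks prevents other static mixtures from closing the gap, and symmetric tensor powers amplify it (Appendix C).

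A large loss ratio need not save much work. The next result shows that one reversal can do both. For two sources, identify a mixture with its weight on the second source.

**Theorem 5 (One reversal can save an unbounded factor of work).** *Fix $q\in(0,1)$. For all sufficiently small $\epsilon>0$ there are two $3\times3$ sources of norm at most $3$, and a time $\tau>0$, with the following properties in the isotropic problem.*

1. *Every monotone schedule, including every static mixture, has $\mathcal R\ge\frac12e^{-4\epsilon^2B}$.*
2. *For every $B>\tau$, the order $(0,1,q)$ with lengths $\frac{B-\tau}2,\tau,\frac{B-\tau}2$ has $\mathcal R\le6e^{-(1-q)(B-\tau)}$.*

*As the target loss tends to zero, the ratio of monotone work to three-phase work therefore has limit inferior at least $(1-q)/(4\epsilon^2)$.*

The first phase leaves only the slow direction of the first source. The second turns that residual until it is perpendicular to the slow direction of the last mixture. The third then removes it at a fast rate. Any fixed amount of backtracking $1-q$ suffices.

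Three phases are necessary by Corollary 2. For two sources, three dimensions are necessary too.

**Proposition 6 (Two sources in the plane).** *If $K=d=2$, every measurable schedule in an isotropic problem has $\mathcal R\ge\mathcal R_{\rm stat}(B,\bar p)$.*

Appendix D proves both statements.

## 6 THE INEQUALITY UNDER DISCRETE AND STOCHASTIC TRAINING

Take $N$ steps of size $\eta$ with a monotone sequence of mixtures. Gradient descent uses $e\leftarrow(I-\eta G(p_k))e$. For SGD, step $k$ draws a source from $p_k$ and then a fresh batch from that source. With noiseless labels the update is $e\leftarrow(I-\eta\widehat H)e$, where $\widehat H$ is the batch Hessian. In both cases the risk is $\frac12\mathbb E\|e_N\|^2$ with $\mathbb E[e_0e_0^\top]=I$.

**Proposition 7 (Multiplicative finite-step bounds).** *Let $\eta L<1$, and compare with the best static mixture under the same algorithm.*

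*(a) If $0\preceq G_i\preceq LI$, the gain under gradient descent is at most $\exp\!\big(N\eta^2L^2/[4(1-\eta L)^2]\big)$.*

*(b) If $0\preceq\widehat H\preceq LI$ almost surely, the gain under SGD is at most $d\exp\!\big(N\eta^2L^2/[2(1-\eta L)^4]\big)$.*

At budget $B=N\eta$ both exponents are $O(\eta L^2B)$ for $\eta L\le1/2$. Monotone scheduling can thus add only $O(\eta L^2)$ to the exponential decay rate.

The exponent in (a) is sharp to leading order in $\eta$. Take $G_1=\operatorname{diag}(L,0)$ and $G_2=\operatorname{diag}(0,L)$, and train on each for $N/2$ steps. The gain is $[(1-\eta L/2)^2/(1-\eta L)]^N$.

## 7 COMPUTE INTERPRETATION AND LIMITATIONS

For gradient flow with $S,Q\succ0$ and $\mu>0$, the work needed to reach loss $\ell$ grows like $\log(1/\ell)$. Monotone schedules can save only an additive constant. A schedule that reverses can save a multiplicative factor.

With three or more sources, admitting sources one at a time is not monotone in our sense. Theorem 4 shows that it can help. Its saving is still limited by how often it repeats the earliest data.

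**Proposition 8 (Growing pools).** *Fix a mixture $p^\circ$ and nondecreasing step functions $W_i(t)\in[0,1]$ with $Z(t)=\sum_ip_i^\circ W_i(t)>0$. In an isotropic problem, the schedule $p_i(t)=p_i^\circ W_i(t)/Z(t)$ satisfies*

$$\mathcal R\ge\mathcal R_{\rm stat}\Big(\int_0^B\frac{dt}{Z(t)},\,p^\circ\Big).$$

All results assume quadratic losses, a shared optimum, and schedules chosen in advance. They do not address label noise or feature learning. Corollary 2(b) is weak when $S$ or $Q$ is badly conditioned. The boundary (4) is sharp over common-diagonal families, and a particular family may stop benefiting earlier. Theorem 4 classifies orders with free phase lengths. Which nonmonotone schedules with prescribed lengths can help remains open.

## AI USE STATEMENT

An AI system produced the proofs and text. No proof relies on numerical computation.

## PROOF NAVIGATION

| Claim | Dependencies and location |
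|---|---|
| Monotone inequality, Theorem 1 | Furuta's inequality and exterior powers; Appendix A |
| Corollary 2 and Theorem 3 | Theorem 1 and majorization; planar converse of Anonymous (2027); Appendix B |
| Classification, Theorem 4 | Linearization test and amplification; Appendix C |
| Theorem 5 and Proposition 6 | Explicit sources; entrywise positivity; Appendix D |
| Propositions 7 and 8 | Convex form of Theorem 1; Lemma 9; Appendix E |

## A THE INEQUALITY FOR MONOTONE PATHS

We use three published facts.

* **(F1)** The logarithm is operator monotone: $P\succeq R\succ0$ implies $\log P\succeq\log R$.
* **(F2)** If $P,R\succ0$ and $\log P\succeq\log R$, then $(R^{r/2}PR^{r/2})^{r/(1+r)}\succeq R^r$ for every $r\ge0$ (Fujii et al., 1993).
* **(F3)** Let $a,b$ be positive nonincreasing vectors with $\prod_{i\le k}a_i\ge\prod_{i\le k}b_i$ for all $k$. Then $\sum_{i\le k}a_i^r\ge\sum_{i\le k}b_i^r$ for all $k$ and $r>0$. For singular values, this gives the corresponding inequality in every unitarily invariant norm (Bhatia, 1997, Chapters II and IV).

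**Lemma 9 (Extending one phase).** *Let $P\succ0$, let $H$ be Hermitian, and let $c,t>0$. If $\frac12\log P\succeq cH$, then $\frac12\log(e^{tH}Pe^{tH})\succeq(c+t)H$.*

*Proof.* Apply (F2) with $R=e^{2cH}$ and $r=t/c$. It gives $(e^{tH}Pe^{tH})^{t/(c+t)}\succeq e^{2tH}$. Take logarithms using (F1). □

**Lemma 10 (Approaching the mean from one side).** *Let $H$ be convex with $H(\bar u)\preceq0$. Let $w_1,\dots,w_k$ be nonzero numbers of one sign with $|w_1|\ge\dots\ge|w_k|$. Put $H_j=H(\bar u+w_j)$ and $\Psi_k=e^{t_kH_k}\cdots e^{t_1H_1}$, where $t_j>0$. Then*

$$\tfrac12\log(\Psi_k\Psi_k^*)\succeq c_kH_k,\qquad c_k=\frac1{w_k}\sum_{j\le k}t_jw_j>0.$$

*Proof.* The case $k=1$ is an equality. Assume the claim for $k$ and put $\theta=w_{k+1}/w_k\in(0,1]$. Convexity gives

$$H_{k+1}\preceq\theta H_k+(1-\theta)H(\bar u)\preceq\theta H_k.$$

Hence $\frac12\log(\Psi_k\Psi_k^*)\succeq(c_k/\theta)H_{k+1}$. Lemma 9 now gives the claim for $k+1$, because $c_k/\theta+t_{k+1}=c_{k+1}$. □

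*Proof of Theorem 1.* **Reductions.** Approximate $u$ in $L^1$ by nondecreasing step functions. Both sides of (2) converge, so it suffices to treat values $u_1<\dots<u_n$ with durations $t_j>0$. The case $n=1$ is trivial. For $n\ge2$, continuity in $t_n$ lets us assume that $w_j=u_j-\bar u$ is nonzero for every $j$. Note that $\sum_jt_jw_j=0$.

**The largest singular value.** Subtracting a scalar matrix from $H$ rescales both sides equally. We may thus assume $\lambda_{\max}(H(\bar u))=0$ and must prove $\|\Phi\|\ge1$. Write $H_j=H(u_j)$, choose $m$ with $w_m<0<w_{m+1}$, and factor

$$\Phi=\Phi_+\Phi_-,\qquad\Phi_-=e^{t_mH_m}\cdots e^{t_1H_1},\qquad\Phi_+=e^{t_nH_n}\cdots e^{t_{m+1}H_{m+1}}.$$

Lemma 10 applies to $\Phi_-$. It also applies to $\Phi_+^*$, which traverses the phases $n,n-1,\dots,m+1$. Therefore

$$\tfrac12\log(\Phi_-\Phi_-^*)\succeq c_-H_m,\qquad\tfrac12\log(\Phi_+^*\Phi_+)\succeq c_+H_{m+1},\tag{5}$$

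where $c_\pm>0$ satisfy $c_-w_m=\sum_{j\le m}t_jw_j$ and $c_+w_{m+1}=\sum_{j>m}t_jw_j$. Thus $c_-w_m+c_+w_{m+1}=0$, and convexity gives

$$c_-H_m+c_+H_{m+1}\succeq(c_-+c_+)H(\bar u).\tag{6}$$

Put $\sigma=\|\Phi\|$. From $\Phi\Phi^*\preceq\sigma^2I$ we get $\Phi_-\Phi_-^*\preceq\sigma^2(\Phi_+^*\Phi_+)^{-1}$. By (F1), (5), and (6),

$$(\log\sigma)I\ \succeq\ \tfrac12\log(\Phi_-\Phi_-^*)+\tfrac12\log(\Phi_+^*\Phi_+)\ \succeq\ (c_-+c_+)H(\bar u).$$

The largest eigenvalue of the right side is zero, so $\sigma\ge1$.

**Products of singular values.** Let $H^{[k]}$ be the restriction of $\sum_{j=1}^kI\otimes\cdots\otimes H\otimes\cdots\otimes I$ to antisymmetric $k$-tensors. The map $H\mapsto H^{[k]}$ is linear and preserves positivity. Hence $u\mapsto H(u)^{[k]}$ is convex. Since $\wedge^ke^{H}=e^{H^{[k]}}$, its transition is $\wedge^k\Phi$. Apply the operator-norm case and use $\|\wedge^kM\|=\prod_{i\le k}\sigma_i(M)$. This proves (2).

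The final assertion follows from (F3) after an affine rescaling of $u$. □

## B RISK COMPARISONS AND THE BOUNDARY

Apply Theorem 1 with $H(u)=-G((1-u)p^a+up^b)$. Every monotone schedule satisfies

$$\prod_{i\le k}\sigma_i(\Phi)\ge\prod_{i\le k}\sigma_i\big(e^{-BG(\bar p)}\big),\qquad k=1,\dots,d.\tag{7}$$

*Proof of Corollary 2.* By (7) and (F3), $\|\Phi\|_F^2\ge\operatorname{tr}e^{-2BG(\bar p)}$. This is the first claim of (a).

Reversing a schedule transposes its transition. If the monotone half of a cycle has length $b$ and transition $\Psi$, then $n$ cycles have budget $B=2nb$ and transition $(\Psi^\top\Psi)^n$. Its squared Frobenius norm is $\sum_i\sigma_i(\Psi)^{4n}$, which is at least $\operatorname{tr}e^{-2BG(\bar p)}$ by (7) and (F3).

For (b), let $s_\pm,q_\pm$ be the extreme eigenvalues of $S,Q$. Every matrix $M$ obeys

$$q_-s_-\|M\|_F^2\le\operatorname{tr}(QMSM^\top)\le q_+s_+\|M\|_F^2.$$

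Combining this with (a) bounds the gain by $\kappa$. Also, (7) gives $2\mathcal R\ge q_-s_-e^{-2B\mu}$. A mixture attaining $\mu$ has $2\mathcal R_{\rm stat}(B',p)\le q_+s_+de^{-2B'\mu}$. The two bounds coincide at $B'=B+\log(d\kappa)/(2\mu)$. □

*Proof of Theorem 3.* **Static risk.** Following Anonymous (2027), put $E=e^{-BG(p)}$. Jensen's inequality for the spectral measure gives $E_{ii}\ge e^{-B\gamma_i}$. Hence

$$2\mathcal R_{\rm stat}(B,p)=\sum_{i,j}q_is_jE_{ij}^2\ge\sum_iy_i,$$

with equality at $p_0$.

**Ceiling and sufficiency.** Let $M=Q^{1/2}\Phi S^{1/2}$ for a monotone schedule. Then

$$\|\wedge^k\Phi\|\le\|\wedge^kQ^{-1/2}\|\,\|\wedge^kM\|\,\|\wedge^kS^{-1/2}\|=\|\wedge^kM\|\prod_{i\le k}(q_is_i)^{-1/2}.$$

The matrix $G(\bar p)$ has diagonal $\gamma$. By Ky Fan's minimum principle, its $k$ smallest eigenvalues sum to at most $\gamma_1+\dots+\gamma_k$. Together with (7), this gives

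$$F(k):=\sum_{i\le k}\log\sigma_i(M)^2\ \ge\ \sum_{i\le k}\log y_i.$$

The function $F$ is concave with $F(0)=0$, so it also dominates the least concave majorant of the right side. By (F3),

$$2\mathcal R=\sum_i\sigma_i(M)^2\ge\sum_i\hat y_i.$$

Under (4), $y$ is nonincreasing. Then $\hat y=y$, and $p_0$ attains the bound.

**Necessity.** We use Theorem 7 of Anonymous (2027). It concerns the generators

$$\begin{pmatrix}\alpha&z\\z&\beta\end{pmatrix},\qquad\alpha>\beta>0,\quad|z|\le h,\quad0<h\le\sqrt{\alpha\beta},$$

with $S=\operatorname{diag}(1,\varepsilon)$ and $Q=\operatorname{diag}(q_f,q_s)\succ0$. It states that two phases strictly beat every static mixture if $\varepsilon<(q_f/q_s)e^{-2(\alpha-\beta)B}$.

If (4) fails, then $y_i<y_{i+1}$ for some $i$. Take the two sources

$$\operatorname{diag}(\gamma)\pm\sqrt{\gamma_i\gamma_{i+1}}\,(e_ie_{i+1}^\top+e_{i+1}e_i^\top).$$

The schedule affects only coordinates $i$ and $i+1$. On that block the cited theorem applies with $\alpha=\gamma_{i+1}$, $\beta=\gamma_i$, $\varepsilon=s_i/s_{i+1}$, $q_f=q_{i+1}$, and $q_s=q_i$. Its hypothesis is exactly $y_i<y_{i+1}$. Every two-phase schedule is monotone. □

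## C THE CLASSIFICATION OF ORDERS

### C.1 Inert orders

Monotone orders are inert by Corollary 2. The order $(p,q,p)$ has transition $\Phi=e^{cX}e^Ye^{aX}$, where $X=-G(p)$, $Y=-bG(q)$, and $a,b,c$ are the phase lengths. This matrix is similar to $\Psi^\top\Psi$ for $\Psi=e^{Y/2}e^{(a+c)X/2}$.

The squared Frobenius norm of a matrix is at least the sum of the squared moduli of its eigenvalues. The two-factor case of Theorem 1 and (F3) therefore give

$$\|\Phi\|_F^2\ge\sum_i\sigma_i(\Psi)^4\ge\operatorname{tr}e^{2((a+c)X+Y)}=\operatorname{tr}e^{-2BG(\bar p)}.$$

### C.2 Two forbidden patterns

A *bad triple* is a subsequence of three distinct mixtures whose middle entry is not on the segment joining the other two.

**Lemma 11.** *An order that is neither monotone nor of the form $(p,q,p)$ contains a bad triple or a subsequence $(p,q,p,q)$ with $p\ne q$.*

*Proof.* Suppose there is no bad triple. If all entries are distinct, then $p_j$ lies between $p_1$ and $p_k$ whenever $1<j<k$. The order is then monotone.

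Otherwise it contains a subsequence $(p,q,p)$ with $q\ne p$. Suppose a third value $r$ occurs, say before this $q$; the other case is symmetric. Then $(r,q,p)$ is a subsequence, and so is one of $(r,p,q)$ and $(p,r,q)$. Two different points of $\{p,q,r\}$ would each lie between the remaining two, which is impossible.

Thus only two values occur, and they alternate. The order is $(p,q,p)$ or contains $(p,q,p,q)$. □

Recall that an even function $f:\mathbb R\to\mathbb R$ is *positive definite* if every matrix $[f(\omega_a-\omega_b)]_{a,b}$ is positive semidefinite.

**Lemma 12 (Linearization test).** *Let $u$ be a real step function on $[0,1]$ with mean zero. Put*

$$s(t)=\int_0^tu,\qquad m(\omega)=\int_0^1\cosh(\omega s(t))\,dt.$$

*If $1/m$ is not positive definite, there are real symmetric $X,Y$ such that the solution of $\dot\Phi=(X+u(t)Y)\Phi$, $\Phi(0)=I$, satisfies $\log\|\Phi(1)\|<\lambda_{\max}(X)$.*

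*Proof.* Choose $\omega_1,\dots,\omega_r$ such that $A=[1/m(\omega_a-\omega_b)]$ has a negative eigenvalue. Let $Y=\operatorname{diag}(\omega_a)$ and $X=-\epsilon A$. Since $s(1)=0$, variation of constants gives

$$\Phi(1)=I-\epsilon\int_0^1e^{-s(t)Y}Ae^{s(t)Y}dt+O(\epsilon^2).$$

The symmetric part of the integral has entries $A_{ab}\,m(\omega_a-\omega_b)=1$. Hence

$$\Phi(1)^\top\Phi(1)=I-2\epsilon\mathbf1\mathbf1^\top+O(\epsilon^2),$$

and $\log\|\Phi(1)\|\le O(\epsilon^2)$. In contrast, $\lambda_{\max}(X)$ is a fixed positive multiple of $\epsilon$. Take $\epsilon$ small. □

For each pattern we now choose an affine function $\ell$ on mixtures and phase lengths summing to one, so that $u(t)=\ell(p(t))$ meets the hypothesis of Lemma 12.

**A bad triple.** We can choose $\ell$ to vanish at the first or last entry and to have opposite nonzero signs at the other two. For noncollinear points, any three values can be prescribed. For collinear points, let $\ell$ be a coordinate on the line that vanishes at the geometrically middle point, which is the first or last entry.

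Give the zero phase length $1-\delta$. Divide the remaining time $\delta$ so that $u$ has mean zero. Then $s$ vanishes during the zero phase, and $|s|$ forms a tent of some height $h$ during the other two. Consequently

$$m(x/h)=1+\delta g(x),\qquad g(x)=\frac{\sinh x}{x}-1.$$

Test $1/m$ at the points $0,1/h,2/h$ against the vector $(1,-2,1)$. The quadratic form is

$$6-\frac8{1+\delta g(1)}+\frac2{1+\delta g(2)}=2\delta\,[4g(1)-g(2)]+O(\delta^2).$$

The series $g(x)=\sum_{k\ge1}x^{2k}/(2k+1)!$ shows that $g(2)>4g(1)$. The form is therefore negative for small $\delta$.

**The pattern $(p,q,p,q)$.** Take $\ell(p)=1$, $\ell(q)=-1$, and lengths $(1,2,4,3)/10$. Then $10s$ moves at constant speed through $0,1,-1,3,0$. Integration gives

$$f(\omega):=\frac1{m(10\omega)}=\frac{5\omega}{2\sinh\omega+\sinh3\omega}=\frac{5\omega}{\sinh\omega\,(2\cosh2\omega+3)}.$$

In the strip $0\le\operatorname{Im}\omega\le2$, the only poles are the simple poles $\pm a+i\pi/2$, where $a>0$ and $\cosh2a=3/2$. The function decays exponentially at both ends of the strip. Shifting the contour to $\operatorname{Im}\omega=2$ gives, as $\xi\to+\infty$,

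$$\int_{\mathbb R}f(\omega)e^{i\xi\omega}d\omega=e^{-\pi\xi/2}\big(ce^{ia\xi}+\bar ce^{-ia\xi}\big)+O(e^{-2\xi}),\qquad c\ne0.$$

The coefficients are conjugate because $f(-\bar\omega)=\overline{f(\omega)}$. Since $\pi/2<2$, the Fourier transform takes negative values. By Bochner's theorem, $f$ is not positive definite.

### C.3 Beating every static mixture

Take an order outside the two inert classes. Use the lengths above on a forbidden subsequence and zero lengths elsewhere. Lemma 12 supplies an affine symmetric family $H(p)=X+\ell(p)Y$ whose transition satisfies

$$\alpha:=\log\|\Phi\|<\beta:=\lambda_{\max}(H(\bar p)).$$

The inequality is strict, so it persists after a small change that makes all lengths positive with sum one. Fix these lengths and the resulting $\bar p,\alpha,\beta$.

Let $\Lambda$ be a Lipschitz constant of $p\mapsto\lambda_{\max}(H(p))$ in the maximum norm. Form $\widetilde H(p)$ by appending to $H(p)$ the $2K$ diagonal entries

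$$\alpha\pm\Lambda(p^{(i)}-\bar p^{(i)}),\qquad i=1,\dots,K,$$

where $p^{(i)}$ is the $i$th coordinate of $p$. Each new entry integrates to $\alpha$ along the schedule. The new transition therefore still has norm $e^\alpha$. For a static $p$ at distance $\delta$ from $\bar p$,

$$\lambda_{\max}(\widetilde H(p))\ge\max\{\beta-\Lambda\delta,\ \alpha+\Lambda\delta\}\ge\frac{\alpha+\beta}2.$$

Let $r$ be the size of $\widetilde H$. Let $H^{(n)}(p)$ be the restriction of $\sum_{j=1}^nI\otimes\cdots\otimes\widetilde H(p)\otimes\cdots\otimes I$ to symmetric $n$-tensors. This space has dimension at most $(n+1)^r$. The schedule's transition on it has norm $e^{n\alpha}$, and $\lambda_{\max}(H^{(n)}(p))=n\lambda_{\max}(\widetilde H(p))$.

Define $G(p)=bI-H^{(n)}(p)$, with $b$ large enough that every source is positive semidefinite. Then

$$2\mathcal R\le e^{-2b}(n+1)^re^{2n\alpha},\qquad2\mathcal R^*_{\rm stat}\ge e^{-2b}e^{n(\alpha+\beta)}.$$

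The gain is at least $e^{n(\beta-\alpha)}/(n+1)^r$, which tends to infinity. This proves Theorem 4. □

## D ONE REVERSAL IN THE SMALLEST DIMENSION

*Proof of Theorem 5.* Take

$$G_1=\begin{pmatrix}0&0&0\\0&2&1\\0&1&2\end{pmatrix},\qquad G_2=gg^\top+\epsilon^2kk^\top,\qquad g=(\epsilon,1,0)^\top,\quad k=(1,0,\epsilon^2)^\top.$$

Write $G(u)=(1-u)G_1+uG_2$. The eigenvalues of $G_1$ are $0,1,3$, and $\|G_2\|\le3$ for small $\epsilon$. Since $e_1^\top G(u)e_1=2u\epsilon^2$, every mixture has smallest eigenvalue at most $2\epsilon^2$. Inequality (7) gives the first claim.

**Choosing the middle phase.** As $\epsilon\to0$,

$$G(q)=(0\oplus M)+\epsilon q(e_1e_2^\top+e_2e_1^\top)+O(\epsilon^2),\qquad M=\begin{pmatrix}2-q&1-q\\1-q&2-2q\end{pmatrix}\succ0.$$

We have $M^{-1}(1,0)^\top=(2,-1)^\top/(3-q)$. First-order perturbation of the simple eigenvalue zero gives the unit bottom eigenvector

$$v=e_1+\frac{q\epsilon}{3-q}(0,-2,1)^\top+O(\epsilon^2).$$

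The kernel of $G_2$ is spanned by $w=(-\epsilon^2,\epsilon^3,1)^\top$. For small $\epsilon$,

$$v^\top e_1>0,\qquad v^\top w=\frac{q\epsilon}{3-q}+O(\epsilon^2)>0,\qquad w^\top e_1<0.$$

The function $t\mapsto v^\top e^{-tG_2}e_1$ is therefore positive at zero. Its limit at infinity is $(v^\top w)(w^\top e_1)/\|w\|^2<0$. Choose a zero $\tau>0$.

**Bounding the transition.** Put $T=(B-\tau)/2$ and $W=e^{-\tau G_2}$. Since $G(q)\succeq(1-q)G_1$, the second smallest eigenvalue of $G(q)$ is at least $1-q$. Hence, for a scalar $c$,

$$e^{-TG_1}=e_1e_1^\top+E_1,\qquad e^{-TG(q)}=c\,vv^\top+E_2,\qquad\|E_1\|\le e^{-T},\quad\|E_2\|\le e^{-(1-q)T}.$$

Because $v^\top We_1=0$,

$$\Phi=e^{-TG(q)}We^{-TG_1}=e^{-TG(q)}WE_1+E_2We_1e_1^\top.$$

Both $W$ and $e^{-TG(q)}$ are contractions, so $\|\Phi\|\le2e^{-(1-q)T}$. Thus $\mathcal R\le\frac32\|\Phi\|^2\le6e^{-(1-q)(B-\tau)}$.

To reach loss $\ell$, monotone schedules need work at least $\log(1/(2\ell))/(4\epsilon^2)$. The three-phase schedule needs at most $\tau+\log(6/\ell)/(1-q)$. Let $\ell\to0$. □

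*Proof of Proposition 6.* This is the classical convexity argument for positive systems (Kingman, 1961; Hutson et al., 2001). Choose an orthonormal basis that diagonalizes $D=G_2-G_1$. After changing the sign of one basis vector, the off-diagonal entry of $G_1$ is nonpositive. Then $E=e^{-\eta G_1}$ has nonnegative entries.

Expanding the trace shows that

$$F(u_1,\dots,u_{2n})=\operatorname{tr}\prod_{j=1}^{2n}\big(Ee^{-\eta u_jD}\big)$$

is a nonnegative combination of exponentials of linear forms. It is therefore convex. It is also invariant under cyclic shifts. Averaging over those shifts gives $F(u)\ge F(\bar u,\dots,\bar u)$.

Apply this with $\eta=B/n$ to samples of a step schedule followed by its time reverse. As $n\to\infty$, the Lie product formula gives $\operatorname{tr}(\Phi^\top\Phi)\ge\operatorname{tr}e^{-2BG(\bar u)}$. Approximation in $L^1$ covers measurable schedules. □

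## E FINITE STEPS AND GROWING POOLS

**Lemma 13 (Affine products).** *Let $T(u)=T_0+u\Delta$ be Hermitian with $T(u)\succeq cI$ on $[0,1]$, where $c>0$. For $0\le u_1\le\dots\le u_N\le1$ with mean $\bar u$, and every unitarily invariant norm $\|\cdot\|_*$,*

$$\|T(\bar u)^N\|_*\le\exp\Big(\frac{N\|\Delta\|^2}{8c^2}\Big)\,\|T(u_N)\cdots T(u_1)\|_*.$$

*Proof.* With $R_s=(T(u)+sI)^{-1}$, the integral formula for the logarithm gives

$$\frac{d^2}{du^2}\log T(u)=-2\int_0^\infty R_s\Delta R_s\Delta R_s\,ds.$$

Its norm is at most $2\|\Delta\|^2\int_0^\infty(c+s)^{-3}ds=\|\Delta\|^2/c^2$. Therefore

$$H(u)=\log T(u)+\frac{\|\Delta\|^2}{2c^2}(u-\bar u)^2I$$

is convex. Apply Theorem 1 and (F3) with $N$ phases of unit length, and use $\sum_k(u_k-\bar u)^2\le N/4$. □

*Proof of Proposition 7.* Write $p(u)=(1-u)p^a+up^b$. For (a), take $T(u)=I-\eta G(p(u))$. Then $c=1-\eta L$ and $\|\Delta\|\le\eta L$. Square the Frobenius case of Lemma 13.

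For (b), let $T(u)$ be the second-moment map

$$X\mapsto\mathbb E[(I-\eta\widehat H)X(I-\eta\widehat H)]$$

under the mixture $p(u)$. It acts on symmetric matrices with the Frobenius inner product and is affine in $u$. Each realization is self-adjoint with spectrum in $[(1-\eta L)^2,1]$. We may therefore take $c=(1-\eta L)^2$ and $\|\Delta\|\le1-c\le2\eta L$.

The product $\Psi=T(u_N)\cdots T(u_1)$ preserves positive semidefiniteness. If symmetric $X,Y$ have Frobenius norm one, then $|X|,|Y|\preceq I$. Splitting them into positive and negative parts gives

$$\langle Y,\Psi X\rangle\le\langle|Y|,\Psi|X|\rangle\le\langle I,\Psi I\rangle=2\mathcal R.$$

Thus $2\mathcal R\ge\|\Psi\|$. Twice the risk of the static mixture $p(\bar u)$ is $\langle I,T(\bar u)^NI\rangle\le d\,\|T(\bar u)^N\|$. The operator-norm case of Lemma 13 completes the proof. □

*Proof of Proposition 8.* In phase $j$, of length $t_j$, put $A_j=\sum_ip_i^\circ W_iG_i$ and $\tau_j=t_j/Z_j$. Then $A_1\preceq\dots\preceq A_n\preceq G(p^\circ)$, and the phase has transition $e^{-\tau_jA_j}$.

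Let $\Psi_j$ be the product of the first $j$ phases. We claim

$$\tfrac12\log(\Psi_j\Psi_j^\top)\succeq-(\tau_1+\dots+\tau_j)A_j.$$

This is an equality for $j=1$. For the induction step, use $-A_j\succeq-A_{j+1}$ and Lemma 9.

With $\tau=\sum_j\tau_j=\int_0^Bdt/Z(t)$, it follows that $\log(\Phi\Phi^\top)\succeq-2\tau G(p^\circ)$. Since $X\mapsto\operatorname{tr}e^X$ is monotone, $\operatorname{tr}(\Phi\Phi^\top)\ge\operatorname{tr}e^{-2\tau G(p^\circ)}$. □
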